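\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{On Hoeffding's theorem for associated random vectors: dimension-free covariance conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that U-statistics of a stationary associated sequence in $\R^d$ are asymptotically normal under covariance conditions that depend neither on $d$ nor on the degree of the kernel. For Lipschitz kernels, Newman's condition of summable covariances is enough if and only if $d=1$, and a logarithmic strengthening of it is enough for every $d$. For discontinuous kernels satisfying the variation condition of Denker and Keller, we determine the critical exponent of covariance decay.
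\end{abstract}

\noindent\textbf{Keywords}: {\it Associated random vectors; Central limit theorem; Kendall's tau; Maximal inequality; Newman's condition; U-statistics.}

\section{Introduction}

This paper asks how fast the covariances of an associated sequence must decay for its U-statistics to be asymptotically normal. We begin with the notions involved.

\begin{definition} (Esary et al. (1967)) Random vectors $X_1,X_2,\dots$ in $\R^d$ are associated if $\Cov(f(X_1,\dots,X_n),g(X_1,\dots,X_n))\ge0$ for every $n$ and all bounded measurable $f,g:\R^{dn}\to\R$ that are nondecreasing in each real coordinate.
\end{definition}

Throughout, $\{X_n,n\ge1\}$ is strictly stationary and associated, with marginal law $F$ on $\R^d$. We write $|x|$ for the maximum norm and $s(x)$ for the sum of the coordinates of $x$. Put
\[
c_j=\Cov(s(X_1),s(X_{1+j})),\qquad u(n)=\sum_{j\ge n}c_j .
\]
Our standing assumption is \emph{Newman's condition}
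\begin{equation}\label{newman}
E|X_1|^2<\infty,\qquad u(0)<\infty,
\end{equation}
under which the sample mean is asymptotically normal (Newman (1980), Burton et al. (1986)). For a symmetric measurable kernel $\rho:(\R^d)^k\to\R$, let
\[
U_n=\binom nk^{-1}\sum_{1\le i_1<\dots<i_k\le n}\rho(X_{i_1},\dots,X_{i_k}),\qquad
\theta=\int\rho\,dF^k,\qquad \rho_1(x)=\int\rho(x,\cdot)\,dF^{k-1}.
\]
The following conclusion was obtained by Hoeffding (1948) for independent observations.

\begin{definition} We say that Hoeffding's theorem holds for $\rho$ if the finite limit $\sigma_U^2=\lim n^{-1}\Var(\sum_{i\le n}\rho_1(X_i))$ exists and
\[
\sqrt n\,(U_n-\theta)=\frac k{\sqrt n}\sum_{i=1}^n(\rho_1(X_i)-\theta)+o_P(1)\xrightarrow{\mathcal L}N(0,k^2\sigma_U^2).
\]
The value $\sigma_U^2=0$ is allowed.
\end{definition}

For discontinuous kernels we use the $L^1$ form of a condition that is standard for dependent data.

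\begin{definition} (cf. Denker and Keller (1986)) Let $\omega_r(x)$ be the supremum of $|\rho(x')-\rho(x'')|$ over $|x'-x|<r$ and $|x''-x|<r$. A bounded kernel $\rho$ satisfies the variation condition of order $\alpha\in(0,1]$ if $\int\omega_r\,dF^k\le Cr^\alpha$ for all $r>0$.
\end{definition}

Central limit theorems for U-statistics under association go back to Dewan and Prakasa Rao (2001, 2002). Beutner and Z\"ahle (2012) derived one from the empirical process theorem of Shao and Yu (1996), which needs $c_j=O(j^{-a})$ with $a>(3+\sqrt{33})/2$. Garg and Dewan (2015) treated kernels of bounded Hardy--Krause variation, for bounded variables with a bounded density, when $\sum c_j^\gamma<\infty$ for some $\gamma<1/6$. For smooth kernels and bounded variables, Garg and Dewan (2014) allow $\gamma=1/3$. For bounded kernels of degree $k$, Garg and Dewan (2018) need $\gamma=1/(9+6k)$ and smooth joint densities. All these results concern $d=1$, and all require much more than \eqref{newman}. We prove the following, for every degree $k$.

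\begin{itemize}
\item[(A)] If $d=1$, then \eqref{newman} alone gives Hoeffding's theorem for all Lipschitz kernels (Theorem \ref{line}).
\item[(B)] For any $d$, the same is true if $u(n)=o((\log n)^{-2})$ (Theorem \ref{lip}). Already for $d=k=2$, it can fail when $u(n)=O((\log n)^{-1})$ (Theorem \ref{plane}).
\item[(C)] For any $d$, Hoeffding's theorem holds under the variation condition of order $\alpha$ if $u(n)=O(n^{-\nu})$ with $\nu>1/\alpha$ (Theorem \ref{jump}). It can fail when $\nu=1/\alpha$ (Theorem \ref{critical}).
\end{itemize}

The counterexample in (C) is a real-valued sign statistic. Thus neither the dimension nor the degree affects the critical exponent. The main idea behind (B) and (C) is to apply Newman's covariance inequality to maxima of sums, instead of to the individual terms of a moment expansion. This controls $N$ sums at once at the cost of a power of $\log N$, and $d$ and $k$ enter only through $N$.

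Section 2 collects known tools. The limit theorems are proved in section 3 and applied in section 4. Section 5 contains the counterexamples.

\section{Preliminaries}

Below, $\|\cdot\|_2$ is the $L^2$ norm of a random variable and $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $c$ denote positive constants that do not depend on the sample size or on any scale parameter.

\begin{lemma}\label{cov} (Newman (1984); Bulinski and Shashkin (2007), Theorem 1.5.3) If $f$ and $g$ are functions of $X_1,\dots,X_n$ with Lipschitz constants $a_i$ and $b_i$ in $X_i$, then
\[
|\Cov(f,g)|\le\sum_{i,j}a_ib_jc_{|i-j|}.
\]
In particular, $\Var f\le2u(0)\,n\max_ia_i^2$.
\end{lemma}

\begin{lemma}\label{clt} (Newman (1984), Burton et al. (1986)) If $\phi:\R^d\to\R$ is Lipschitz, then the variance of $n^{-1/2}\sum_{i\le n}(\phi(X_i)-E\phi(X_i))$ has a finite limit $\sigma^2$, and its law tends to $N(0,\sigma^2)$.
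\end{lemma}

This is the central limit theorem for associated vectors, applied to the pairs $((Cs+\phi)(X_i),(Cs-\phi)(X_i))$. The next lemma is a form of the supermodular comparison of Christofides and Vaggelatou (2004), whose argument we recall.

\begin{lemma}\label{compare} Let $Y_1,\dots,Y_m$ be real, associated and square integrable. Let $Y_1^*,\dots,Y_m^*$ be independent with the same marginals. If $f\in C^2(\R^m)$ has bounded first and second derivatives, then
\[
|Ef(Y)-Ef(Y^*)|\le\sum_{i<j}\sup|\partial_i\partial_jf|\,\Cov(Y_i,Y_j).
\]
\end{lemma}
\begin{proof}
Take $Y^*$ independent of $Y$ and replace the variables one at a time. Step $i$ changes the expectation by
\[
\int\Cov\big(I(Y_i>t),\,\partial_if(Y_1^*,\dots,Y_{i-1}^*,t,Y_{i+1},\dots,Y_m)\big)\,dt .
\]
By association, the integrand has modulus at most $\sum_{j>i}\sup|\partial_i\partial_jf|\Cov(I(Y_i>t),Y_j)$. Now integrate over $t$.
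\end{proof}

\begin{lemma}\label{standard} (see Boucheron et al. (2013))
\begin{itemize}
\item[(i)] If $\varsigma$ is a vector of independent fair signs and $a_1,\dots,a_N$ are fixed vectors, then
\[
\max_p\|a_p\|^2\le E\max_p\langle\varsigma,a_p\rangle^2\le C\log(2N)\max_p\|a_p\|^2 .
\]
\item[(ii)] If $\gamma$ is a standard Gaussian vector and $\phi$ is $1$-Lipschitz for $\|\cdot\|$, then $P(|\phi(\gamma)-E\phi(\gamma)|>t)\le2e^{-t^2/2}$.
\end{itemize}
\end{lemma}

\section{Limiting behavior of U-statistics of associated random vectors}

The main results of this section are Theorems \ref{line}, \ref{lip} and \ref{jump}. Let $F_n$ be the empirical measure of $X_1,\dots,X_n$, and write $\mu g=\int g\,d\mu$. For a function $g$ of any number $k$ of arguments in $\R^d$, put $\Delta_ng=F_n^kg-F^kg$. The remainder
\[
R_n(\rho)=\Delta_n\rho-k\Delta_n\rho_1
\]
is linear in $\rho$. If $\rho$ is bounded or Lipschitz, then $E|U_n-F_n^k\rho|\le C/n$. So it suffices to prove that $\sqrt nR_n(\rho)\to0$ in probability and that the conclusion of Lemma \ref{clt} holds for $\rho_1$. The second point is immediate for Lipschitz kernels.

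We shall often cut $\{1,\dots,n\}$ into consecutive blocks of length $L$, the last of which may be shorter. Summing over the pairs $i<j$ that lie in different blocks gives
\begin{equation}\label{cross}
\sum c_{j-i}\le n\,v(L),\qquad v(L):=\sum_{j\ge1}\min(1,j/L)\,c_j\le \frac{u(0)}{\sqrt L}+u(\lceil\sqrt L\,\rceil).
\end{equation}

\subsection{Lipschitz kernels of real observations}

As in Hoeffding (1963), we write the statistic as an average over subsamples. The subsamples are sparse enough to be compared with independent ones.

\begin{theorem}\label{line}
Let $d=1$. Under \eqref{newman}, Hoeffding's theorem holds for every Lipschitz kernel.
\end{theorem}
\begin{proof}
Let $g(x)=\rho(x)-\theta-\sum_{r\le k}(\rho_1(x_r)-\theta)$. Then $g$ is Lipschitz, $g_1=0$ and $R_n(\rho)=F_n^kg$. Take $L=\lfloor n^{1/4}\rfloor$ and $m=\lfloor n/L\rfloor$. Choose an index $I_b$ uniformly from each of the $m$ full blocks, independently of everything else. Let $V(x_1,\dots,x_m)$ be the U-statistic with kernel $g$.

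Averaging $V(X_{I_1},\dots,X_{I_m})$ over the $I_b$ gives the average of $g$ over the $k$-tuples of indices from distinct full blocks. These form a fraction $1-O(1/m)$ of all $k$-tuples, and $E|g(X_{i_1},\dots,X_{i_k})|\le C$ for every tuple. Hence
\[
E|R_n(\rho)|\le E|V(X_{I_1},\dots,X_{I_m})|+C/m .
\]
For independent observations with law $F$, Hoeffding's variance formula and $g_1=0$ give $EV^2\le C/m^2$.

Convolve $g$ with a smooth, compactly supported probability density of scale $\e$, and let $V_\e$ be the resulting U-statistic. Then
\[
|V_\e-V|\le C\e,\qquad|\partial_iV_\e|\le C/m,\qquad|\partial_i\partial_jV_\e|\le C/(m^2\e)\quad(i\ne j).
\]
So $f=(V_\e^2+\e^2)^{1/2}$ is within $C\e$ of $|V|$, and $|\partial_i\partial_jf|\le C/(m^2\e)$ for $i\ne j$. Apply Lemma \ref{compare} to $f$, conditionally on the $I_b$. By \eqref{cross}, $E\sum_{b<b'}c_{I_{b'}-I_b}\le nv(L)/L^2$. Therefore
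\[
E|R_n(\rho)|\le C\Big(\frac1m+\e+\frac{v(L)}{n\e}\Big)\qquad\text{for all }\e>0 .
\]
Optimizing in $\e$ yields $\sqrt n\,E|R_n(\rho)|\le C(n^{-1/4}+v(L)^{1/2})\to0$.
\end{proof}

\subsection{Lipschitz kernels in any dimension}

Lemma \ref{compare} is specific to real observations. For vectors we use the following maximal inequality. Part (ii) takes the place of the symmetrization inequality for independent summands (Gin\'e and Zinn (1984)).

\begin{lemma}\label{max}
Let $f_1,\dots,f_N$ be functions of $X_1,\dots,X_n$ that are $a$-Lipschitz in each $X_i$. Put $\ell=\log(2N)$ and $Z=\max_p|f_p-Ef_p|$.
\begin{itemize}
\item[(i)] We have $\|Z\|_2\le C\ell a\sqrt n$.
\item[(ii)] Suppose $f_p=\sum_b\xi_{pb}$, where $\xi_{pb}$ depends only on $\{X_i,i\in B_b\}$ and the sets $B_b$ are disjoint. Let $\Gamma$ be the sum of $c_{j-i}$ over the pairs $i<j$ lying in two different sets $B_b$. Then
\[
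\|Z\|_2\le C\ell a\sqrt\Gamma+C\ell^{3/2}\Big\|\max_p\Big(\sum_b\xi_{pb}^2\Big)^{1/2}\Big\|_2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Adjoin the functions $-f_p$ to the family. For a nonempty subfamily $A$, let $M_A=\max_{p\in A}(f_p-Ef_p)$, and let $\tau^2=\max_A\Var M_A$. For centered variables $Y,Y'$ we have $E\max(Y,Y')=\frac12E|Y-Y'|$. It follows that
\[
EM_{A\cup A'}\le\max(EM_A,EM_{A'})+\tau .
\]
By induction, $EM_A\le t\tau$ when $A$ has at most $2^t$ members. Thus $\|Z\|_2\le C\ell\tau$. Each $M_A$ is $a$-Lipschitz in each $X_i$, so Lemma \ref{cov} gives (i).

For (ii), fix signs $\varsigma_b=\pm1$ and put
\[
D=\max_p\Big|\sum_b\varsigma_b\xi_{pb}\Big|,\qquad M^\pm=\max_{p\in A}\Big(f_p-Ef_p\pm\sum_b\varsigma_b\xi_{pb}\Big).
\]
Both $M^+$ and $M^-$ are within $D$ of $M_A$ and are $2a$-Lipschitz in each $X_i$. The first depends only on the sets with $\varsigma_b=1$, and the second only on the others. Hence $\Cov(M^+,M^-)\le4a^2\Gamma$ by Lemma \ref{cov}, and
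\[
\Var\frac{M^++M^-}2=\Cov(M^+,M^-)+\Var\frac{M^+-M^-}2\le4a^2\Gamma+\|D\|_2^2 .
\]
This gives $\tau\le2a\sqrt\Gamma+2\|D\|_2$ for every choice of signs. By Lemma \ref{standard}(i), some choice has $ED^2\le C\ell\,E\max_p\sum_b\xi_{pb}^2$.
\end{proof}

For $0<\e\le1$ and a point $z$ of the grid $\e\mathbb Z^q$, let $w_z(x)=\prod_{t\le q}(1-|x_t-z_t|/\e)^+$. These functions sum to one. The interpolated kernel $\rho^\e=\sum_z\rho(z)w_z$ is symmetric, and $|\rho-\rho^\e|\le\omega_\e$. It is $C/\e$-Lipschitz if $\rho$ is bounded, and $C$-Lipschitz if $\rho$ is Lipschitz.

We call the numbers $1,\frac12,\frac14,\dots$ dyadic. From now on, $\delta$ is the largest dyadic number not exceeding $n^{-1/(4d+6)}$.

\begin{lemma}\label{smooth}
If $\rho$ is bounded or Lipschitz, then $\sqrt nR_n(\rho^\delta)\to0$ in probability.
\end{lemma}
\begin{proof}
We may assume $k\ge2$. For $x\in(\R^d)^{k-1}$ let $G(x)=\Delta_n\rho^\delta(x,\cdot)$. Telescoping and symmetry give
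\[
R_n(\rho^\delta)=\sum_{r=1}^{k-1}(F_n^r\times F^{k-1-r}-F^{k-1})G .
\]
Since $G=\sum_zG(z)w_z$, the $r$th term equals $\sum_zG(z)\pi(z)$, where $\pi(z)=(F_n^r\times F^{k-1-r}-F^{k-1})w_z$. The $w_z$ are products, so $\pi$ is a difference of two product probability measures on the grid. Therefore
\[
\sum_z|\pi(z)|\le kD,\qquad D=\sum_{z\in\delta\mathbb Z^d}|\Delta_nw_z| .
\]
Using Lemma \ref{cov} for the $O(\delta^{-2d})$ points with $|z|\le2/\delta$, we get
\[
ED\le C\delta^{-2d-1}n^{-1/2}+2P(|X_1|>1/\delta)\le C\delta^2 .
\]

The number of grid points with $|z|\le n+1$ is polynomial in $n$. By Lemma \ref{max}(i), the maximum of $|G(z)|$ over them is $O_P(\delta^{-1}n^{-1/2}\log n)$. For the other points,
\[
E\sum_{|z|>n+1}|\pi(z)|\le2kP(|X_1|>n)\le Cn^{-2},\qquad \sup|G|\le \frac C\delta\int|y|\,d(F_n+F)=O_P(\delta^{-1}).
\]
Altogether, $\sqrt nR_n(\rho^\delta)=O_P(\delta\log n+\delta^{-1}n^{-3/2})$.
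\end{proof}

To handle $\rho-\rho^\delta$ we remove one argument at a time. With $\bar g(x)=\int g(x,y)\,dF(y)$,
\begin{equation}\label{peel}
\Delta_ng=\int\Delta_ng(x,\cdot)\,dF_n^{k-1}(x)+\Delta_n\bar g .
\end{equation}
Since $P(\max_{i\le n}|X_i|>n)\le C/n$, the integral may be restricted to $|x|\le n$ outside an event of probability at most $C/n$.

\begin{theorem}\label{lip}
Let $d\ge1$. If \eqref{newman} holds and $u(n)=o((\log n)^{-2})$, then Hoeffding's theorem holds for every Lipschitz kernel.
\end{theorem}
\begin{proof}
The kernel $\rho-\rho^\delta$ is $C$-Lipschitz and bounded by $C\delta$. Both properties survive when an argument is integrated out. By Lemma \ref{smooth} and \eqref{peel}, it is therefore enough to show that, for functions $g=g_n$ with these two properties,
\[
\sqrt n\sup_{|x|\le n}|\Delta_ng(x,\cdot)|\to0\quad\text{in probability}.
\]
Restrict $x$ to a grid of mesh $1/n$. This changes the left side by $O(n^{-1/2})$ and leaves polynomially many points. Apply Lemma \ref{max}(ii) with blocks $B_b$ of length $L=1/\delta$ and $\xi_{xb}=\sum_{i\in B_b}g(x,X_i)$. Here $\sum_b\xi_{xb}^2\le CnL\delta^2=Cn\delta$, and $\Gamma\le nv(L)$. Thus
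\[
\sqrt n\,\big\|\max_x|\Delta_ng(x,\cdot)|\big\|_2\le Cv(L)^{1/2}\log n+C\delta^{1/2}(\log n)^{3/2}.
\]
By \eqref{cross}, $v(L)=o((\log n)^{-2})$, so the right side tends to zero.
\end{proof}

\subsection{Discontinuous kernels}

In this subsection $\alpha\in(0,1]$ is fixed, and we assume that
\begin{equation}\label{decay}
u(n)=O(n^{-\nu})\quad\text{for some }\nu>1/\alpha .
\end{equation}
We shall split the kernel into pieces of the following kind.

\begin{definition}
Let $g_r^*(x)=\sup_{|x'-x|<r}|g(x')|$ and $0<\e\le1$. A function $g$ on $(\R^d)^k$ is $\e$-thin, with constant $K$, if $|g|\le K$, $g$ is $K/\e$-Lipschitz, and $F^kg_r^*\le Kr^\alpha$ for all $r\ge\e$.
\end{definition}

Constants $C$ may depend on $K$, but exponents will not. If $g$ is $\e$-thin, so are $|g|$ and $\bar g$. For $\e\le r\le1$ define the envelope
\[
g^{[r]}(x)=\sup_{x'}|g(x')|\min\{1,(2-|x-x'|/r)^+\}.
\]
It is $K/r$-Lipschitz and $|g|\le g_r^*\le g^{[r]}\le g_{2r}^*$. Consequently $g^{[r]}$ is $r$-thin with constant $3K$. This conclusion does not use the continuity of $g$.

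\begin{lemma}\label{one}
There is $\eta_0>0$ such that $\sqrt n\,\|\Delta_n\psi\|_2\le C\e^{\eta_0}$ for all $n$ and all $\e$-thin functions $\psi$ on $\R^d$.
\end{lemma}
\begin{proof}
Let $q=\alpha/(1+\alpha)$ and $b_j=|\Cov(\psi(X_1),\psi(X_{1+j}))|$. Clearly $b_j\le C\e^\alpha$. We claim that also $b_j\le Cc_j^q$.

Put $r=c_j^{1/(2+2\alpha)}$. If $r\le\e$, Lemma \ref{cov} gives $b_j\le Cc_j\e^{-2}\le Cc_j^q$. If $r>1$, the claim is trivial. In the remaining case, Lemma \ref{cov} applied to $\psi^{[r]}$ gives
\[
b_j\le E\,\psi^{[r]}(X_1)\psi^{[r]}(X_{1+j})+(F\psi^{[r]})^2\le C(c_jr^{-2}+r^{2\alpha})\le Cc_j^q .
\]

By \eqref{decay} we can choose $q'$ with $1/(1+\nu)<q'<q$. H\"older's inequality gives $\sum_{J\le j<2J}c_j^{q'}\le J^{1-q'}u(J)^{q'}$, so $\sum_jc_j^{q'}<\infty$. Since $b_j\le C\e^{\alpha(1-q'/q)}c_j^{q'}$, the lemma holds with $2\eta_0=\alpha(1-q'/q)$.
\end{proof}

For $\alpha=1$, the exponent $q=1/2$ above is the one in the inequality of Demichev (2014) for indicators of half-lines. The key step is to pass from one thin function to any polynomial number of them without strengthening \eqref{decay}.

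\begin{lemma}\label{many}
For each $\gamma>0$ there is $\eta>0$ with the following property. For any fixed $A$, if $n^{-1/\alpha}\le\e\le n^{-\gamma}$ and $\Psi$ is a family of at most $n^A$ $\e$-thin functions on $\R^d$, all with constant $K$, then
\[
\sqrt n\,\big\|\max_{\psi\in\Psi}|\Delta_n\psi|\big\|_2\le Cn^{-\eta}.
\]
\end{lemma}
\begin{proof}
We may take $K=1$ and $n\ge3$. Put $\ell=\log n$. For every $\e\in(0,1]$ let
\[
M(\e)=\sup\ n^{-1/2}\Big\|\max_{\psi\in\Psi}\Big|\sum_{i\le n}\varsigma_i(\psi(X_i)-F\psi)\Big|\Big\|_2 .
\]
The supremum is over all fixed signs $\varsigma_i$ and all families $\Psi$ of at most $n^A$ $\e$-thin functions with constant $1$.

Since $\nu>1/\alpha$, there are $\lambda$ and $\beta<1$ with $2/\nu<\lambda<2\alpha\beta$. Put
\[
\eta_1=\min\{\eta_0,\ \lambda\nu/2-1,\ \alpha\beta-\lambda/2\}>0 .
\]
Use blocks $B_b$ of length $L=\lceil\e^{-\lambda}\rceil$, and let
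\[
T(\psi)=\Big(\sum_b\Big(\sum_{i\in B_b}|\psi(X_i)|\Big)^2\Big)^{1/2}.
\]
Apply Lemma \ref{max}(ii) separately to the odd and the even blocks. In each case $a=1/\e$ and $\Gamma\le nu(L)\le Cn\e^{\lambda\nu}$. Hence
\begin{equation}\label{MT}
M(\e)\le C\ell^{3/2}\Big(\e^{\eta_1}+n^{-1/2}\sup_\Psi\big\|\max_{\psi\in\Psi}T(\psi)\big\|_2\Big).
\end{equation}
We bound the last term in two ways.

First let $r=\e^\beta$. Replacing $|\psi|$ by its envelope and centering, we get
\[
T(\psi)\le\Big(\sum_b\Big(\sum_{i\in B_b}(\psi^{[r]}(X_i)-F\psi^{[r]})\Big)^2\Big)^{1/2}+3r^\alpha\sqrt{nL}.
\]
Give each block an independent fair sign and use the left inequality of Lemma \ref{standard}(i). Conditioning on the signs shows that the maximum over $\Psi$ of the first term has $L^2$ norm at most $3\sqrt nM(r)$. Therefore
\begin{equation}\label{recursion}
M(\e)\le C\ell^{3/2}\big(\e^{\eta_1}+M(\e^\beta)\big),\qquad0<\e\le1 .
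\end{equation}

Second, Lemma \ref{one} applied to $|\psi|$ on each block gives
\[
ET(\psi)^2\le Cn(\e^{2\eta_0}+L\e^{2\alpha})\le Cn\e^{2\eta_1}.
\]
The variable $T(\psi)^2$ is $2L/\e$-Lipschitz in each $X_i$, and $L/\e\le2\e^{-3}$. By Lemma \ref{max}(i), $E\max_\psi T(\psi)^2\le Cn\e^{2\eta_1}+C\ell\e^{-3}\sqrt n$. With \eqref{MT} this yields
\begin{equation}\label{base}
M(\e)\le C\ell^2(\e^{\eta_1}+n^{-1/8}),\qquad n^{-1/12}\le\e\le1 .
\end{equation}

Finally, fix an integer $t$ with $\beta^t\le\alpha/12$. If $n^{-1/\alpha}\le\e\le n^{-\gamma}$, then $\e^{\beta^t}\ge n^{-1/12}$. Using \eqref{recursion} $t$ times and then \eqref{base}, we obtain $M(\e)\le C\ell^{2t+2}(n^{-\gamma\beta^t\eta_1}+n^{-1/8})$.
\end{proof}

Let $\e_n$ be the largest dyadic number with $\e_n^\alpha\le n^{-1/2}/\log n$. For large $n$ we have $n^{-1/\alpha}\le\e_n\le\delta$.

\begin{lemma}\label{kernels}
For each $k\ge1$ and $\gamma>0$ there is $\eta>0$ such that
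\[
P(|\Delta_ng|>n^{-1/2-\eta})\le Cn^{-\eta}
\]
for all dyadic $\e\in[\e_n,n^{-\gamma}]$ and all $\e$-thin functions $g$ on $(\R^d)^k$.
\end{lemma}
\begin{proof}
We use induction on $k$, for all $\gamma$ at once. The case $k=1$ follows from Lemma \ref{many}. For $k\ge2$ the induction hypothesis covers $\Delta_n\bar g$, so only the integral in \eqref{peel} remains.

A section $g(x,\cdot)$ need not be thin with a bounded constant, so we normalize it. Let
\[
W(x)=1+\sum_rr^{-\alpha}\,\overline{g^{[r]}}(x),\qquad\psi_x=g(x,\cdot)/W(x),
\]
where $r$ runs over the dyadic numbers in $[\e,1]$. For these $r$,
\[
F\big(g(x,\cdot)_r^*\big)\le\overline{g^{[r]}}(x)\le r^\alpha W(x).
\]
So every $\psi_x$ is $\e$-thin with constant $\max(K,2)$. Moreover $\sup|\psi_x-\psi_{x'}|\le C\e^{-2}|x-x'|$. Applying Lemma \ref{many} on a grid of mesh $\e^2/n$, we find $\eta'\in(0,1/2)$ such that
\[
S:=\sup_{|x|\le n}|\Delta_n\psi_x|\quad\text{satisfies}\quad\|S\|_2\le Cn^{-1/2-\eta'} .
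\]
Outside an event of probability at most $C/n$, the integral in \eqref{peel} has modulus at most $S\cdot F_n^{k-1}W$.

The terms of $W$ with $r>n^{-\eta'/4}$ add up to at most $Cn^{\eta'/4}$. For each of the $O(\log n)$ other values of $r$, the function $\overline{g^{[r]}}$ is $r$-thin and has $k-1$ arguments. The induction hypothesis, with $\eta'/4$ in place of $\gamma$, gives $\eta''>0$ such that
\[
F_n^{k-1}\overline{g^{[r]}}\le Cr^\alpha+n^{-1/2-\eta''}\le Cr^\alpha
\]
except with probability at most $Cn^{-\eta''}$. The last inequality uses $r\ge\e_n$. Thus $F_n^{k-1}W\le Cn^{\eta'/4}$ except with probability at most $Cn^{-\eta''}\log n$. Also $S\le n^{-1/2-\eta'/2}$ except with probability at most $Cn^{-\eta'}$. The lemma follows for $\eta$ small enough.
\end{proof}

\begin{theorem}\label{jump}
Let $d,k\ge1$. Under \eqref{newman} and \eqref{decay}, Hoeffding's theorem holds for every bounded kernel that satisfies the variation condition of order $\alpha$.
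\end{theorem}
\begin{proof}
For $r\ge\e$ we have $(\omega_\e)_r^*\le\omega_{2r}$. Since $|\rho^{\e/2}-\rho^\e|\le2\omega_\e$, the kernel $\rho^{\e/2}-\rho^\e$ is $\e$-thin, with a constant independent of $\e$. Summing over dyadic $\e$, write
\[
\rho=\rho^\delta+\sum_{\e_n<\e\le\delta}(\rho^{\e/2}-\rho^\e)+(\rho-\rho^{\e_n}).
\]
The first term has remainder $o_P(n^{-1/2})$ by Lemma \ref{smooth}. So does the sum, by Lemma \ref{kernels}, because it has $O(\log n)$ terms. The last term is dominated by the $\e_n$-thin function $g=\omega_{\e_n}^{[\e_n]}$. Hence, again by Lemma \ref{kernels},
\[
|R_n(\rho-\rho^{\e_n})|\le(2k+2)F^kg+|\Delta_ng|+k|\Delta_ng_1|=O(\e_n^\alpha)+o_P(n^{-1/2}).
\]
This proves that $\sqrt nR_n(\rho)\to0$ in probability.

For the linear part, note that $(\rho^\e)_1\to\rho_1$ in $L^2(F)$. For dyadic $\e$, the function $\rho_1-(\rho^\e)_1$ is therefore the sum in $L^2(F)$ of the $r$-thin functions $(\rho^{r/2}-\rho^r)_1$ over dyadic $r\le\e$. Lemma \ref{one} gives
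\[
\sup_n\sqrt n\,\|\Delta_n(\rho_1-(\rho^\e)_1)\|_2\le C\e^{\eta_0}.
\]
Lemma \ref{clt} applies to each $(\rho^\e)_1$. Letting $\e\to0$, both of its conclusions pass to $\rho_1$.
\end{proof}

\begin{remark}
Theorems \ref{lip} and \ref{jump} use association only through Lemmas \ref{cov} and \ref{clt}. No regularity of the joint laws of the observations is needed.
\end{remark}

\section{Applications}

\subsection{Gini's mean difference}

The kernel $\|x-x'\|$ is Lipschitz, so Theorems \ref{line} and \ref{lip} give the following.

\begin{theorem}
Hoeffding's theorem holds for Gini's mean difference of real observations under \eqref{newman} alone. It holds for the mean Euclidean distance of observations in $\R^d$ if, in addition, $u(n)=o((\log n)^{-2})$.
\end{theorem}

For comparison, Theorem 4.1 of Garg and Dewan (2015) assumes bounded real variables, a bounded density, and $\sum c_j^\gamma<\infty$ for some $\gamma<1/6$.

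\subsection{Rank statistics and correlation integrals}

\begin{theorem}
Assume \eqref{newman}, that each coordinate of $X_1$ has a bounded density, and that $c_j=O(j^{-a})$ for some $a>2$. Then Hoeffding's theorem holds for
\begin{itemize}
\item[(a)] Kendall's tau, with $d=2$ and kernel $\sgn(x_1-x_1')\sgn(x_2-x_2')$;
\item[(b)] the correlation integral, with any $d$ and kernel $I(|x-x'|\le t)$;
\item[(c)] the Hollander--Proschan statistic, with $d=1$ and the symmetrization of $I(x>x'+x'')$ as kernel;
\item[(d)] every kernel, with $d=1$, that is a difference of two bounded coordinatewise nondecreasing functions.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{jump}, it suffices to check the variation condition of order $1$. In (a)--(c), the kernel is locally constant off finitely many hyperplanes. The equation of each involves at most one coordinate of each argument, so its $r$-neighborhood has $F^k$-measure $O(r)$.

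In (d), the oscillation of a nondecreasing $f$ is at most $f(x+r\mathbf 1)-f(x-r\mathbf 1)$. Change one coordinate at a time, and use
\[
\int(\phi(y+r)-\phi(y-r))\,dF(y)\le Cr(\sup\phi-\inf\phi),
\]
which holds for nondecreasing $\phi$ because the density is bounded.
\end{proof}

\begin{remark}
Part (b) applies to the delay vectors $(Y_i,\dots,Y_{i+d-1})$ of a real associated sequence, with the same exponent for every embedding dimension. For (c), Garg and Dewan (2018) assume $\sum c_j^{1/27}<\infty$ and smooth joint densities. Part (d) covers kernels of bounded Hardy--Krause variation on a cube containing the data (see Garg and Dewan (2015), section 3.2). We do not claim that $a>2$ is optimal for each of these particular kernels.
\end{remark}

\section{Sharpness of the covariance conditions}

\subsection{Newman's condition does not suffice in the plane}

The construction uses a device that turns concentration into positive correlation by adding one logistic variable. Let $\Lambda(t)=1/(1+e^{-t})$ be the logistic distribution function. Call $f:\R^q\times\R\to\R$ \emph{$\kappa$-increasing} if $f(w,z)\le f(w',z')$ whenever $z'-z\ge\kappa\|w-w'\|$.

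\begin{lemma}\label{cone}
Let $W$ be a random vector such that $E\exp(2|\phi(W)-E\phi(W)|)\le3/2$ for every $\phi$ that is $\kappa$-Lipschitz for $\|\cdot\|$. Let $\xi$ be logistic and independent of $W$. Then any two bounded measurable $\kappa$-increasing functions of $(W,\xi)$ have nonnegative covariance.
\end{lemma}
\begin{proof}
It is enough to treat nonconstant indicators. Up to null sets, they are the indicators of events $A=\{\xi>\phi\}$ and $A'=\{\xi>\phi'\}$, where $\phi$ and $\phi'$ are $\kappa$-Lipschitz functions of $W$. Let $m$ and $m'$ be the means of $\phi$ and $\phi'$, and assume $m\ge m'$. Put $D=|\phi-m|+|\phi'-m'|$. Then $Ee^D\le3/2$ and $\phi-\phi'\ge-D$.

Write $\pi=\Lambda(m')(1-\Lambda(m))$. The functions $\log\Lambda$ and $\log(1-\Lambda)$ are $1$-Lipschitz, so
\[
P(A\setminus A')=E\big[\Lambda(\phi')(1-\Lambda(\phi))(1-e^{\phi-\phi'})^+\big]\le\pi E\big[e^D(1-e^{-D})\big]\le\pi/2 .
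\]
By Jensen's inequality, $P(A)(1-P(A'))\ge\pi e^{-ED}\ge2\pi/3$. The covariance equals $P(A)(1-P(A'))-P(A\setminus A')$, which is therefore nonnegative.
\end{proof}

The hypothesis holds with $\kappa=1$ if $W$ is real and $|W|\le1/12$. By Lemma \ref{standard}(ii), there is an absolute constant $\kappa_0>0$ for which it holds for standard Gaussian vectors of every dimension.

\begin{theorem}\label{plane}
There are a stationary associated sequence in $\R^2$ satisfying \eqref{newman}, with $u(n)=O(1/\log n)$, and a Lipschitz kernel of degree $2$ with $\sigma_U^2>0$, such that $\sqrt n(U_n-\theta)$ does not converge in law to any centered distribution.
\end{theorem}
\begin{proof}
The idea is to place a small bias at each of $J$ spatial scales. The biases add up to order $J$, whereas the independent shifts that restore association add up only to order $\sqrt J$.

\emph{Step 1: digits.} For $m\ge1$ put
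\[
J_m=6^m,\qquad\tau_m=4^{-6J_m},\qquad L_m=\lfloor(J_m\tau_m)^{-2}\rfloor .
\]
The integers in $(J_m,5J_m]$ are the \emph{address positions} of generation $m$. Those in $P_m=(5J_m,6J_m]$ are its \emph{signal positions}. Together, these sets partition the integers $p\ge7$.

For $p\in P_m$ let $N_p=16^{6J_m-p}$, so that $4^{-p}N_p^{-1/2}=\tau_m$. Form a list of $4N_p$ unit vectors in $\R^{N_p}$: the standard basis, the normalized rows of a Hadamard matrix, and their negatives. Since $4N_p$ divides $2^{4J_m}$, there is a function $v_p$ of the $4J_m$ address digits $\pm1$ of generation $m$ that selects each entry of the list equally often. If $v$ and $v'$ are its values at two independent uniform addresses, then
\begin{equation}\label{frame}
E\langle v,w\rangle^2=\|w\|^2/N_p\quad(w\in\R^{N_p}),\qquad E|\langle v,v'\rangle|\ge\tfrac12N_p^{-1/2}.
\end{equation}

\emph{Step 2: the sequence.} For signal positions $p$ and $j\ge1$, take standard Gaussian vectors $\gamma_{pj}\in\R^{N_p}$ and logistic variables $\xi_{pj}$, all independent. Let $\mathcal G$ be the $\sigma$-field they generate. With $B=2e^3/\kappa_0$, define
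\[
G_{pi}=L_m^{-1/2}\sum_{j=i}^{i+L_m-1}\gamma_{pj}\quad(p\in P_m),\qquad
Z_i=B\sum_m\sum_{p\in P_m}\tau_mL_m^{-1/2}\sum_{j=i}^{i+L_m-1}\xi_{pj}.
\]
The series converges almost surely and in $L^2$.

Given $\mathcal G$, make the following choices independently for each $i$. Choose the address digits $e_{pi}$ as independent fair signs, and let $v_{pi}$ be the resulting value of $v_p$. Then choose the signal digits $e_{pi}=\pm1$ independently, with means $\sin\langle v_{pi},G_{pi}\rangle$. Finally choose an independent logistic variable $\zeta_i$. Put
\[
Y_i=\sum_{p\ge7}4^{-p}e_{pi},\qquad X_i=(Z_i+\zeta_i+Y_i,\ Z_i+\zeta_i-Y_i).
\]
This sequence is stationary and square integrable. Since $s(X_i)=2(Z_i+\zeta_i)$, we have $c_j\le C\sum_{m:L_m>j}J_m\tau_m^2$ for $j\ge1$. As $\log L_m\le CJ_m$,
\[
u(n)\le C\sum_{m:L_m>n}L_mJ_m\tau_m^2\le C\sum_{m:L_m>n}J_m^{-1}\le\frac C{\log n}.
\]

\emph{Step 3: association.} It suffices to consider bounded, smooth, nondecreasing functions $f,f'$ of $X_1,\dots,X_n$ with bounded derivatives. A nondecreasing function of $(z+y,z-y)$ is $1$-increasing in $(y,z)$, and $|Y_i|\le1/12$. By Lemma \ref{cone}, each $X_i$ is associated given $\mathcal G$. The $X_i$ are also conditionally independent, so $\Cov(f,f'\mid\mathcal G)\ge0$. It remains to show that $\Phi=E(f\mid\mathcal G)$ and $\Phi'=E(f'\mid\mathcal G)$ have nonnegative covariance.

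Regard $\Phi$ as a function of the $G_{pi}$ and the $Z_i$. We claim that
\begin{equation}\label{gradient}
\|\nabla_{G_{pi}}\Phi\|\le2e^3\tau_m\,\partial_{Z_i}\Phi\qquad(p\in P_m).
\end{equation}
Integrating out $\zeta_i$ and the other observations, write $\Phi=E(H(Y_i,Z_i)\mid\mathcal G)$. Here $H(y,z)$ is $1$-increasing, and $|\partial_yH|\le H_z:=\partial_zH$. The logarithm of the logistic density is $1$-Lipschitz, so $H_z(y,z')\le e^{|z-z'|}H_z(y,z)$. For $|y-y'|\le1$, it follows that
\begin{align*}
2e^{-1}H_z(y,z)&\le H(y,z+1)-H(y,z-1)\\
&\le H(y',z+2)-H(y',z-2)\le4e^2H_z(y',z).
\end{align*}
Take $z=Z_i$ and average over $y'=Y_i$. This gives $|\partial_yH(y,Z_i)|\le2e^3\partial_{Z_i}\Phi$ for $|y|\le1/2$. So flipping the digit $e_{pi}$ changes $H(Y_i,Z_i)$ by at most $4e^34^{-p}\partial_{Z_i}\Phi$.

Given $\mathcal G$ and the address, the probability that $e_{pi}=1$ has derivative of modulus at most $\frac12|\langle v_{pi},w\rangle|$ when $G_{pi}$ moves in direction $w$. By \eqref{frame}, the mean of this bound is at most $\frac12\|w\|N_p^{-1/2}$. This proves \eqref{gradient}.

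By the chain rule and the choice of $B$, \eqref{gradient} gives $\|\nabla_{\gamma_{pj}}\Phi\|\le\kappa_0\partial_{\xi_{pj}}\Phi$. Thus $\Phi$, and likewise $\Phi'$, is $\kappa_0$-increasing in each of the independent pairs $(\gamma_{pj},\xi_{pj})$. This property is preserved when other pairs are integrated out. Reveal the pairs one at a time and expand $\Cov(\Phi,\Phi')$ in martingale differences. Each term is nonnegative by Lemma \ref{cone}. Hence the sequence is associated.

\emph{Step 4: the kernel.} Let $\mathcal C$ be the set of points $y=\sum_{p\ge7}4^{-p}e_p(y)$ with digits $e_p(y)=\pm1$. On $\mathcal C^2$ put
\[
h(y,y')=\sum_m\sum_{p\in P_m}4^{-p}e_p(y)e_p(y')\sgn\langle v_p(y),v_p(y')\rangle .
\]
The term indexed by $p$ depends only on digits in positions up to $p$. Two points of $\mathcal C$ that first differ at position $p$ are at distance at least $4^{-p}$. So $h$ is Lipschitz on $\mathcal C^2$, and it has a symmetric Lipschitz extension to $\R^2$. Define
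\[
\rho(x,x')=s(x)+s(x')+h\Big(\frac{x_1-x_2}2,\frac{x_1'-x_2'}2\Big).
\]
Given only the address digits, each signal digit has mean zero. Therefore $\theta=0$, $\rho_1=s$ almost everywhere, and $\sigma_U^2\ge4\Var\zeta_1>0$.

\emph{Step 5: the bias.} Let $i\ne j$ and $p\in P_m$. Given the addresses, $\langle v_{pi},G_{pi}\rangle$ and $\langle v_{pj},G_{pj}\rangle$ are jointly normal and standardized, with correlation
\[
t=\langle v_{pi},v_{pj}\rangle(1-|i-j|/L_m)^+ .
\]
The product of their sines has mean $e^{-1}\sinh t$. So every term of $h(Y_i,Y_j)$ has nonnegative mean. By \eqref{frame}, this mean is at least $\tau_m/(4e)$ if $p\in P_m$ and $|i-j|\le L_m/2$. Along $n=\lfloor L_m/2\rfloor$ we obtain
\[
\sqrt n\,EU_n\ge\frac{\sqrt n\,J_m\tau_m}{4e}\longrightarrow\frac1{4\sqrt2\,e}.
\]
By Lemma \ref{cov}, $\Var(\sqrt nU_n)\le C$. If $\sqrt nU_n$ converged in law, it would therefore be bounded in $L^2$, and its means would converge to the mean of the limit. That mean cannot be zero.
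\end{proof}

\begin{remark}
With $L_m=\lfloor m(J_m\tau_m)^{-2}\rfloor$, the same proof gives $u(n)=O(\log\log n/\log n)$, and $\sqrt n(U_n-\theta)$ is not even tight. Appending zero coordinates gives examples in every dimension $d\ge2$.
\end{remark}

\subsection{The critical exponent for discontinuous kernels}

\begin{theorem}\label{critical}
For each $\alpha\in(0,1]$ and $k\ge1$, there are a bounded, real, stationary associated sequence with $u(n)=O(n^{-1/\alpha})$ and a kernel of degree $k$ satisfying the variation condition of order $\alpha$, such that $\sqrt n(U_n-\theta)$ is not tight.
\end{theorem}
\begin{proof}
Take independent standard normal variables $\gamma_{mj}$. Independently of them, take i.i.d. variables $A_i$ with $P(A_i=m)=2^{-m}$ for $m\ge1$. Put
\[
e_{mi}=\sgn\sum_{j=i}^{i+4^m-1}\gamma_{mj},\qquad X_i=2^{-A_i/\alpha}e_{A_i,i}.
\]
Given $\gamma=(\gamma_{mj})$, the $X_i$ are independent. The conditional mean of any nondecreasing function of them is nondecreasing in $\gamma$. Hence the sequence is associated. For $j\ge1$,
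\[
c_j\le\sum_{m:4^m>j}4^{-m(1+1/\alpha)}\le Cj^{-1-1/\alpha}.
\]
Since $P(|X_1|<r)\le2r^\alpha$, the kernel $\rho(x)=\sum_{t\le k}\sgn x_t$ satisfies the variation condition of order $\alpha$. Here $\theta=0$ and $U_n=kS/n$, where $S=\sum_{i\le n}\sgn X_i$.

We have $E(S\mid\gamma)=\sum_mT_m$ with $T_m=2^{-m}\sum_{i\le n}e_{mi}$. Also $\|S-E(S\mid\gamma)\|_2\le\sqrt n$ and $\sum_{4^m>n}|T_m|\le2\sqrt n$. So $S=T+O_P(\sqrt n)$, where $T=\sum_{4^m\le n}T_m$ is a sum of independent centered terms.

Let $4^m\le n$. The correlation of $e_{mi}$ and $e_{mj}$ is nonnegative, and it is at least $\frac2\pi\arcsin\frac12=\frac13$ when $|i-j|\le4^m/2$. Thus $ET_m^2\ge cn$. Splitting the sum into odd and even blocks of length $4^m$ gives $ET_m^4\le Cn^2$. Hence $ET^2\ge cn\log n$ and $ET^4\le C(n\log n)^2$. By the Paley--Zygmund inequality, $P(|T|\ge c\sqrt{n\log n})\ge c$ for all large $n$.
\end{proof}

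\section{Conclusions}

Under association, the polynomial rate of covariance decay needed for Hoeffding's theorem is, for the kernel classes studied here, the rate already needed for sums. It does not depend on the dimension of the observations or on the degree of the kernel. Under the variation condition of order $\alpha$, the bound $u(n)=O(n^{-\nu})$ guarantees the theorem exactly when $\nu>1/\alpha$. Newman's condition guarantees it for all Lipschitz kernels exactly when the observations are real.

One gap remains. For Lipschitz kernels and $d\ge2$, the rate $u(n)=o((\log n)^{-2})$ suffices and the rate $u(n)=O((\log n)^{-1})$ does not. We have not determined the exact power of the logarithm.

\end{document}
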